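# ON THE EXISTENCE OF CONVERGENT PROCESSES OF GRADIENT RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the multipliers of monotone gradient descent can always be chosen so that the iterates converge to a stationary point. For coercive functionals with Lipschitz gradient this is possible exactly in dimensions at most two, and there finitely many steps suffice. In every higher dimension we construct a functional for which, from most points of a sublevel set, no sequence of nonnegative multipliers keeping the iterates in that set gives such convergence. The example can be made $C^2$ for monotone processes that obey a prescribed, arbitrarily slow bound on the least gradient norm so far, and $C^\infty$ for those that obey Armijo's condition.

**1.** I. M. Glazman ⁽¹⁾ gave a rule for choosing the multipliers in the process

$$x_{n+1}=x_n-\gamma_n\nabla\Phi(x_n)\qquad(n=0,1,2,\dots)\tag{1}$$

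which makes it converge for every functional on the Euclidean space $\mathcal E_p$ with the following properties: 1°. $\Phi\in C^2$. 2°. $\Phi(x)\to\infty$ as $\|x\|\to\infty$. 3°. There is only one stationary point. It was later found that analyticity or definability can take the place of 3° ⁽²˒³⁾. The present note asks whether a good choice of multipliers allows one to drop 3° altogether.

Condition 2° is assumed throughout. As in ⁽¹⁾, we call (1) a **relaxation process** if $\gamma_n>0$ and $\Phi(x_{n+1})<\Phi(x_n)$ at every step. A step may be arbitrarily long and may pass over ridges, and the multipliers may be chosen with complete knowledge of $\Phi$.

For functionals with Lipschitz gradient the answer depends only on the dimension. For $p=1$ one step reaches a stationary point. For $p=2$ finitely many steps do, and unless a stationary point can be reached in one step, they can be made to end at a global minimum (Theorem 1). For $p\ge3$ there are a functional and an open set of initial points from which no relaxation process converges to a stationary point (Theorem 2). Hence no line search is universal for this class.

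The Hessian of that functional is bounded but not continuous. We also obtain examples satisfying 1° for processes with any prescribed rate guarantee (Theorem 3), and a $C^\infty$ example for processes satisfying Armijo's condition (Theorem 4).

**2.** The known examples of nonconvergence do not decide this question. The spiral gully of Curry ⁽⁴⁾ and its smooth versions ⁽²˒⁵⁾ defeat the gradient flow and processes that follow it closely. The convex example of Bolte and Pauwels ⁽⁶⁾ defeats exact line search. Other multipliers may behave very differently: long steps accelerate the method ⁽⁷˒⁸⁾, and can give nearly linear convergence to degenerate minima ⁽⁹⁾. In fact the examples just named are all planar, and Theorem 1 shows that their failure is due to the rule. I know of no earlier example that excludes all relaxation multipliers.

Finite termination is classical for positive definite quadratic functionals, where the reciprocals of the eigenvalues serve as multipliers; for the plane see also ⁽¹⁰⁾. Our argument uses no convexity. Its tool is the continuous angle of a chord, as in Hopf's proof of the theorem on turning tangents ⁽¹¹⁾.

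**3.** Let $p=2$, let $\Phi\in C^1$, and let $x_0$ be nonstationary. At a nonstationary point $x$ put $d(x)=-\nabla\Phi(x)$, and let $R(x)=\{x+\gamma d(x):\gamma\ge0\}$ be its ray. A point is **attainable** if it is the last term of a finite relaxation process starting at $x_0$. If $x$ is attainable, so is every $b\in R(x)$ with $\Phi(b)<\Phi(x)$.

Let $\omega$ be a path from $x_0$ without stationary points, and let $b\notin\omega\cup R(x_0)$. Follow the angle from $d(x)$ to $b-x$ continuously as $x$ runs along $\omega$, starting from a value in $(0,2\pi)$. Denote its final value by $\psi(\omega,b)$. By the intermediate value theorem,

$$\psi(\omega,b)\notin[0,2\pi]\quad\Longrightarrow\quad b\in R(x)\ \text{ for some }x\in\omega.\tag{2}$$

Let $b(s)$, $0\le s\le1$, be a regular $C^1$ curve without stationary points, and let $\theta(s)$ be the angle from $d(b(s))$ to $b'(s)$. We call the curve **left** if $0<\theta(s)<\pi/2$ throughout, and **right** if $-\pi/2<\theta(s)<0$ throughout. In both cases $\Phi$ strictly decreases along it.

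**Lemma 1.** *Let $\omega$ be a path of attainable nonstationary points from $x_0$ to a point $y\notin R(x_0)$, and let $\Phi\ge\Phi(y)$ on $\omega$. Then either all left curves issuing from $y$, or all right ones, consist of attainable points up to and including their first meeting with $R(x_0)$, if there is one.*

**Proof.** For $\theta_0<\pi/2$, consider the points $b\ne y$ near $y$ for which the angle $\theta$ from $d(y)$ to $b-y$ satisfies $|\theta|\le\theta_0$. They are lower than $y$, and so lie off $\omega$; they also lie off $R(x_0)$. These sectors are connected and overlap. Therefore $\psi(\omega,b)=\theta+2\pi k$ on all of them, with one integer $k$. Take left curves if $k\ge1$ and right curves if $k\le0$.

Let $b(s)$ be such a curve, and suppose that it misses $R(x_0)$ for $s\le s_1$. Let $\omega_\sigma$ be $\omega$ followed by the arc from $b(0)$ to $b(\sigma)$. For $0\le\sigma<s\le s_1$ the point $b(s)$ is lower than every point of $\omega_\sigma$. Thus

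$$\Psi(\sigma,s)=\psi(\omega_\sigma,b(s))$$

is defined, and it is a continuous determination of the angle from $d(b(\sigma))$ to the chord $b(s)-b(\sigma)$.

On the diagonal the direction of the chord extends continuously to that of the tangent. Hence $\Psi$ extends continuously to the closed triangle. Since $\Psi(0,0)=\theta(0)+2\pi k$, we get

$$\Psi(s,s)=\theta(s)+2\pi k\notin[0,2\pi]\qquad(0\le s\le s_1).$$

By compactness there is $\delta>0$ such that $\Psi(\sigma,s)\notin[0,2\pi]$ whenever $s-\sigma\le\delta$.

By (2), each $b(s)$ with $s>0$ lies on the ray of a point of $\omega_\sigma$, where $\sigma=\max(0,s-\delta)$. Induction over intervals of length $\delta$ shows that $b(s)$ is attainable for all $s\le s_1$. Finally, a point of the curve on $R(x_0)$ is attainable in one step. The lemma is proved.

The next theorem requires the regular values of $\Phi$ to be dense in $\mathbb R$. In the plane this holds for $\Phi\in C^2$ by the Morse–Sard theorem, and for Lipschitz $\nabla\Phi$ by the theorem of Bates ⁽¹²⁾: in both cases the critical values have measure zero.

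**Theorem 1.** *Let $\Phi\in C^1(\mathcal E_2)$ satisfy 2° and have dense regular values, and let $x_0$ be nonstationary. Then either one relaxation step leads from $x_0$ to a stationary point, or there is $v>\min\Phi$ such that every point with $\Phi<v$ is attainable. In particular, some finite relaxation process ends at a stationary point.*

**Proof.** Suppose that the first alternative fails. Let $C$ be the set of endpoints of paths from $x_0$ consisting of attainable nonstationary points, and put $m=\inf_C\Phi$. Every such path can be prolonged downward along the ray of its endpoint. So $m$ is not attained on $C$, and $m<\Phi(x_0)$.

The infimum $m_0$ of $\Phi$ on $C\cap R(x_0)$ is greater than $m$. Otherwise, by 2°, points of $C\cap R(x_0)$ would accumulate at some $b\in R(x_0)$ with $\Phi(b)=m$. All points of $R(x_0)$ near $b$ are attainable in one step, and hence nonstationary. This would give $b\in C$, which is impossible.

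Choose a regular value $v_0\in(m,m_0)$. Take a path in $C$ from $x_0$ to a point below this level, and stop it at its first point $y$ with $\Phi(y)=v_0$. The resulting path satisfies the conditions of Lemma 1.

The component of the level set through $y$ is a closed $C^1$ curve. By the implicit function theorem, a collar of it has $C^1$ coordinates $\beta(a,\tau)$, with $a$ taken modulo 1, such that

$$\beta(0,0)=y,\qquad \Phi(\beta(a,\tau))=v_0-\tau .$$

Fix a small $\varepsilon>0$. For $1\le|a|\le2$, the curve $s\mapsto\beta(as,\varepsilon s)$ descends and is nearly tangent to the level curves. It is therefore left for one sign of $a$ and right for the other.

Take the sign supplied by Lemma 1. These curves do not meet $R(x_0)$, because the first meeting point would belong to $C$ and have value below $m_0$. So their endpoints are attainable. They fill a $C^1$ Jordan curve $\Gamma$ on the level $v_1=v_0-\varepsilon$. The field $d$ is normal to $\Gamma$ and points everywhere to the same side.

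Suppose that it points inward. Then every point $z$ lies on the ray of a point of $\Gamma$ farthest from $z$, and we take $v=v_1$.

Suppose that it points outward. Then every exterior point lies on the ray of a point of $\Gamma$ nearest to it. So all exterior points with $\Phi<v_1$ are attainable, and such points exist. Choose a regular value $v<v_1$ for which the compact set $Q$ of exterior points with $\Phi\le v$ has nonempty interior. Given $z$ with $\Phi(z)<v$, let $q$ be a point of $Q$ farthest from $z$. Then $\Phi(q)=v$, and by Lagrange's rule $q-z$ is a positive multiple of $\nabla\Phi(q)$. Hence $z\in R(q)$, and $z$ is attainable.

In both cases $v$ is the value at a nonstationary point, so $v>\min\Phi$. The theorem is proved.

**4.** We pass to the construction in $\mathcal E_3$. It is a spiral ramp whose turns crowd down upon a circle of minima. On the ramp the gradient is almost horizontal, so that no ray points at the circle. A small correction tilts each ray so that it comes near the circle only on the ramp, at most about half a turn farther on.

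Let $r,\varphi,t$ be cylindrical coordinates. Put

$$w=r-1,\qquad s=1/|t|,\qquad u\equiv s-\varphi\pmod{2\pi}.$$

Fix $0<\eta<1$ and let

$$J=\Big[-\frac{7\pi}4+\frac\eta2,\ \frac\pi4-\frac\eta2\Big].$$

This interval has length $2\pi-\eta$ and contains $[-4.9,\,0.2]$. Let $U$ be a smooth $2\pi$-periodic function with $U(u)=u$ on $J$. Near the circle $w=t=0$ define

$$F=W(w)+G\big(s-U(u)\big)+\tfrac16\,t^4\,U(u)^2\rho(w,t)\quad(t\ne0),\qquad F=W(w)\quad(t=0).\tag{3}$$

The functions $W,G,\rho$ will be specified below. They are smooth for $t\ne0$, and $\rho$ is even in $t$. Moreover $G>0$, $G'<0$, $W(0)=0$, and $W>0$ elsewhere. Write

$$h=-G'(s),\qquad g=\sqrt{W'(w)^2+h^2}.$$

Let $T$ be the ring $|w|\le\kappa$, $|t|\le\kappa$. The symbol $o(\cdot)$ refers to $\kappa\to0$, uniformly in $T$. We require

$$h\le\rho\le g,\qquad t^4\rho_w=o(g),\qquad t^2\rho_t=o(\rho),\qquad \frac{G'(s+a)}{G'(s)}=1+o(1)\quad(|a|\le2\pi).\tag{4}$$

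The **ramp** $Z$ is the set where $t\ne0$ and $u$ has a representative in $J$. On $Z$ we always use this representative. Then $\hat\varphi=s-u$ is a single-valued determination of the polar angle on $Z$, and it counts the turns.

**Lemma 2.** *Assume (4), and let $\kappa$ be small enough. Then $\|\nabla F\|\ge g/2$ on $Z\cap T$. Let $x\in Z\cap T$, $\gamma\ge0$, and $x'=x-\gamma\nabla F(x)\in T$. Suppose that either $\rho\ge0.99\,g$ at $x$, or $\|x'-x\|\le1$. Then $x'\in Z$ and $|\hat\varphi(x')-\hat\varphi(x)|<4$.*

**Proof.** We may take $\gamma>0$ and, by symmetry, $t>0$. On the ramp

$$F=W(w)+G(\hat\varphi)+\tfrac16t^4u^2\rho,\qquad u_t=-t^{-2},\quad u_\varphi=-1 .$$

The second term is locally independent of $t$. By (4),

$$F_r=W'+o(g),\qquad \frac1rF_\varphi=-h\,(1+o(1))+O(t^4\rho),\qquad F_t=-\tfrac13t^2\rho\,(u+o(1)).\tag{5}$$

The horizontal part of the gradient therefore has length $g(1+o(1))$, which proves the first assertion.

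Primes will mark the coordinates of $x'$. The horizontal length of the step is $\ell=\gamma g(1+o(1))$, and $\ell\le2+2\kappa$ because $x,x'\in T$. Hence the number $\mu=\gamma\rho/3$ lies in $(0,1)$. By (5), $t'-t=\mu t^2(u+o(1))$. So $t'>0$ and

$$s'-s=-\mu\,(u+o(1)).$$

Let $\Delta\in[-\pi/2,3\pi/2)$ be the change of the polar angle. One representative of $u$ at $x'$ is

$$u'=u+(s'-s)-\Delta=(1-\mu)\,u+\mu\Big(-\frac\Delta\mu+o(1)\Big).\tag{6}$$

It remains to estimate $\Delta/\mu$. The tangential component of the step is

$$r'\sin\Delta=-\frac\gamma rF_\varphi=\gamma h\,(1+o(1))+o(\mu).\tag{7}$$

Thus $\sin\Delta\ge-o(\mu)$, and so $-o(\mu)\le\Delta\le\pi+o(1)$. For the upper estimate we may assume $\Delta\ge0$.

If $\rho\ge0.99\,g$, we use $\ell\ge2\sqrt{rr'}\sin(\Delta/2)$ and obtain

$$\Delta\le\Big(\frac\pi2+o(1)\Big)\ell\le\Big(\frac{3\pi}{2\cdot0.99}+o(1)\Big)\mu .$$

If $\|x'-x\|\le1$, then $\ell^2<r^2+r'^2$, so $\Delta<\pi/2$. Now (7) and $h\le\rho$ give

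$$\Delta\le\frac\pi2\sin\Delta\le\Big(\frac{3\pi}2+o(1)\Big)\mu .$$

In both cases $-o(1)\le\Delta/\mu\le4.8$. So (6) expresses $u'$ as a convex combination of two points of $J$. Hence $x'\in Z$ and $\hat\varphi(x')-\hat\varphi(x)=\Delta$. The lemma is proved.

**Lemma 3.** *Under the assumptions on $F$ and $\kappa$ in Lemma 2, let $x_n\in Z\cap T$ and $|\hat\varphi(x_{n+1})-\hat\varphi(x_n)|<4$ for all $n$. Then $s_n\le s_0+2\pi+4n$. If $\inf_n\|\nabla F(x_n)\|=0$, the sequence has two limit points at distance greater than 1.*

**Proof.** The first assertion follows from $s=\hat\varphi+u$.

We have $\|\nabla F\|\ge h/2$, and $h$ is a positive continuous function of $s$. So if the infimum is zero, then $s_n$ and $\hat\varphi(x_n)$ are unbounded above. The polar angle therefore enters every closed arc of length 4 infinitely often.

Take one limit point, and take the arc of length 4 centred at the opposite angle. This gives a second limit point at angular distance at least $\pi-2>\pi/3$ from the first. For small $\kappa$ their distance exceeds 1. The lemma is proved.

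To obtain a functional on all of $\mathcal E_3$, put

$$\Phi=\zeta F+(1-\zeta)(1+\|x\|^2).\tag{8}$$

Here $0\le\zeta\le1$ is smooth, equals 1 near the circle, and is supported in a thin ring in which $|t|<1$ and $s-U>1$. In each case below, $\Phi$ is continuous, nonnegative, satisfies 2°, and vanishes exactly on the circle. We take $\kappa$ so small that $\Phi=F$ near $T$. For small $c>0$ the set $\{\Phi\le c\}$ lies in $T$.

For $p>3$ we add to (8) a smooth function of the other $p-3$ coordinates. It is chosen to have bounded Hessian, to vanish on the unit ball $B$, and to increase radially to infinity, with nonzero gradient, outside $B$. If these coordinates start in $B$, process (1) never changes them.

**5.** The principal result is the following.

**Theorem 2.** *Let $p\ge3$ and $0<\eta<1$. There are a functional $\Phi$ on $\mathcal E_p$ with Lipschitz gradient, satisfying 2°, and a number $c>\min\Phi$, such that all stationary points in $\Omega=\{\Phi\le c\}$ are global minima. There is also an open set $D\subset\Omega$, of volume at least $(1-\eta)\operatorname{vol}\Omega$, with the following property.*

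*For every process (1) with $x_0\in D$ and $\gamma_n\ge0$ that remains in $\Omega$:*

*a) $\|\nabla\Phi(x_n)\|\ge A\,(n+1)^{-5}$, where $A>0$ depends only on $x_0$;*

*b) either $\inf_n\|\nabla\Phi(x_n)\|>0$, or the sequence has two limit points at distance greater than 1.*

*In particular, no relaxation process starting in $D$ reaches or converges to a stationary point.*

**Proof.** Let first $p=3$. In (3) take

$$W=\frac{w^4}4,\qquad G=\frac1{4s^4},\qquad h=|t|^5,\qquad\rho=g=\sqrt{w^6+t^{10}} .$$

Since $|w|\le\rho^{1/3}$ and $|t|\le\rho^{1/5}$, we have

$$|\rho_w|\le3\rho^{2/3}\le3|t|^{-5/3}\rho,\qquad|\rho_t|\le5\rho/|t| ,$$

so (4) holds. The same two inequalities show that the first derivatives of $\rho$ are bounded, and so are the second:

$$\rho_{ww}=\frac{15w^4}\rho-\frac{9w^{10}}{\rho^3},\qquad\rho_{wt}=-\frac{15w^5t^9}{\rho^3},\qquad\rho_{tt}=\frac{45t^8}\rho-\frac{25t^{18}}{\rho^3}.$$

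The first derivatives of $s$ and $U(u)$ are $O(t^{-2})$, and their second derivatives are $O(t^{-4})$. Put $V=t^4U(u)^2/6$. Then

$$\nabla G(s-U)=O(|t|^3),\qquad\nabla^2G(s-U)=O(|t|),$$
$$V=O(t^4),\qquad\nabla V=O(t^2),\qquad\nabla^2V=O(1).\tag{9}$$

Thus $F-W$ and its gradient tend uniformly to zero as $t\to0$, and its Hessian is bounded for $t\ne0$. It follows that (8) has Lipschitz gradient.

For $t\ne0$, move along the helix on which $w$ and $u$ are fixed and $s$ increases. The second term of (3) has negative derivative, and the third has nonpositive derivative. For $t=0$ the gradient is $w^3\nabla r$. So the only stationary points in $T$ are the points of the circle.

Choose $c$ with $\Omega\subset T$, and let $D$ be the interior of $Z\cap\{\Phi<c\}$. Since $\rho=g$, Lemma 2 applies to every step. Lemma 3 gives b), and it also gives

$$\|\nabla\Phi(x_n)\|\ge\tfrac12s_n^{-5}\ge\tfrac12(s_0+2\pi+4n)^{-5},$$

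which is a).

Finally, $F=\frac14(w^4+t^4)(1+o(1))$. So $\{\Phi<c\}$ and $\Omega$ lie between two solids of revolution whose volumes have ratio tending to 1 as $c\to0$. The ramp occupies the fraction $1-\eta/2\pi$ of every solid of revolution in $T$. This proves the assertion about volume for small $c$.

For $p>3$ multiply $D$ by the interior of $B$. The new sublevel set lies between $\Omega\times B$ and $\Omega\times(1+o(1))B$ as $c\to0$, so all the assertions persist. The theorem is proved.

The theorem does not require descent at each step. It therefore also covers nonmonotone line searches along the antigradient that maintain $\Phi(x_n)\le\Phi(x_0)$, such as that of ⁽¹³⁾.

**6.** By (9), the only discontinuous term in the Hessian is $\rho\,\nabla^2V$. At a fixed $w\ne0$ it is needed only against processes that travel infinitely far down the ramp without approaching the circle. Any guarantee of progress excludes such processes and allows us to restore condition 1°.

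**Theorem 3.** *Let $p\ge3$. There are a constant $M$ and a nonempty open set $D\subset\mathcal E_p$ with the following property. For every positive sequence $\varepsilon_n\to0$ there is a functional $\Phi$ satisfying 1° and 2°, with $\|\nabla^2\Phi\|\le M$ everywhere and $\Phi-\min\Phi\le1$ on $D$, such that no relaxation process starting in $D$ and obeying*

$$\min_{k\le n}\|\nabla\Phi(x_k)\|\le\varepsilon_n\qquad(n=0,1,2,\dots)\tag{10}$$

*reaches a stationary point or converges.*

**Proof.** It suffices to treat $p=3$. We shall multiply the last term of the functional $F$ of Theorem 2 by a factor $0\le\chi\le1$. Whatever $\chi$ is, for small $\kappa$ we have

$$\tfrac18(w^4+t^4)\le\Phi\le\tfrac12(w^4+t^4)\quad\text{in }T.\tag{11}$$

Choose $c\le1$ so that $\{\Phi\le c\}\subset T$ when $\chi=0$, and hence for every $\chi$. Let $D\subset Z$ be a nonempty open set on which $s$ is bounded and on which $\Phi<c$ when $\chi=1$. Put

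$$S=2\pi+\sup_Ds,\qquad a_0=\kappa,\qquad a_n=\min\big(\kappa,\,2\varepsilon_{n-1}^{1/5}\big),$$
$$b_0(t)=\sup\{a_n:\ n\ge0,\ S+4n\ge1/|t|\}.$$

The function $b_0$ is bounded by $\kappa$, is nondecreasing in $|t|$, and tends to zero with $t$. Fix a smooth probability density $k$ supported in $(0,1)$, and put

$$b(t)=|t|^{1/2}+\int_0^1b_0(e^\tau t)\,k(\tau)\,d\tau .$$

Then $b>b_0$, and $b\to0$ as $t\to0$. The integral is a convolution in $\log|t|$, so $b'=O(|t|^{-1})$ and $b''=O(t^{-2})$.

Let $\chi=\chi_0(w/b(t))$, where $\chi_0$ is a smooth cutoff equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Then $\nabla\chi=O(|t|^{-3/2})$ and $\nabla^2\chi=O(|t|^{-3})$. By (9),

$$\nabla(V\rho\chi)=O(t^2),\qquad\nabla^2(V\rho\chi)=O\big(b(t)^3+|t|^{1/2}\big).$$

The constants here do not depend on $(\varepsilon_n)$. Hence $\Phi\in C^2$, with a bound $M$ on the Hessian that does not depend on $(\varepsilon_n)$.

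Consider a relaxation process from $D$ obeying (10). It stays in $T$. We show by induction that $x_n\in Z$ and that $\chi=1$ near $x_n$. For $n=0$ this holds because $b_0(t_0)=\kappa$.

Suppose that it holds for all indices below $n$. Lemma 2 applies to the first $n$ steps, so $x_n\in Z$ and $s_n\le S+4n$. By (10), some $x_j$ with $j<n$ has $g\le2\varepsilon_{n-1}$. In $T$ we have $w^4+t^4\le2g^{4/5}$. So (11) and monotonicity give

$$w_n^4\le8\Phi(x_n)\le8\Phi(x_j)\le8(2\varepsilon_{n-1})^{4/5}.$$

Hence $|w_n|\le a_n\le b_0(t_n)<b(t_n)$, which completes the induction.

By Lemma 2 no $x_n$ is stationary, and by (10) and Lemma 3 the sequence does not converge. The theorem is proved.

Suppose that a rule of gradient relaxation in $\mathcal E_p$, $p\ge3$, has any bound, in terms of $M$ and $\Phi(x_0)-\min\Phi$, on the number of steps needed to make the gradient small. Theorem 3 shows that its iterates fail to converge for some functional satisfying 1° and 2°.

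**7.** Under the usual test of sufficient decrease ⁽¹⁴⁾ the example can be made infinitely differentiable.

**Theorem 4.** *Let $p\ge3$. There is a functional $\Phi\in C^\infty(\mathcal E_p)$ satisfying 2° with the following property. For every $\sigma>0$ there is a nonempty open set of initial points from which no relaxation process obeying*

$$\Phi(x_n)-\Phi(x_{n+1})\ge\sigma\gamma_n\|\nabla\Phi(x_n)\|^2\tag{12}$$

*reaches or converges to a stationary point.*

**Proof.** Again let $p=3$. In (3) take

$$W=e^{-1/|w|},\qquad G=e^{-\sqrt s},\qquad h=\frac{G}{2\sqrt s},\qquad y=\frac{W'(w)}h,\qquad\rho=h\sqrt{\frac{1+y^2}{1+t^2y^2}} .$$

Then $h\le\rho\le\min(g,sh)$. With $L(y)=\frac12\log(1+y^2)$ we have

$$\log\rho=\log h+L(y)-L(ty).$$

We claim that every derivative of $\log\rho$ is bounded by a power of $s$, and that

$$\partial_w\log\rho=O(s^2),\qquad\partial_t\log\rho=O(s^{3/2}).$$

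For $|w|\ge|t|$ these estimates hold for $\log h$, $\log|y|$ and $\log|ty|$, and all derivatives of $L(y)$ with respect to $\log|y|$ are bounded. For $|w|\le|t|$ every derivative of $W$ is $O(e^{-s/2})$, so $y$ and all its derivatives are bounded. This proves the claim.

Conditions (4) follow. Moreover, each derivative of $F-W$ is $O(s^Ne^{-\sqrt s})$ for some $N$. Therefore $\Phi\in C^\infty$.

Let $x\in Z\cap T$. If $|ty|\le1/10$, then $\rho\ge0.99\,g$. If $|ty|>1/10$, then $g\ge sh/10$. In that case each of the three terms

$$W=w^2|W'|,\qquad G(\hat\varphi)=O(\sqrt s\,h),\qquad\tfrac16t^4u^2\rho$$

is $o(g)$. For a step $x\to x'$ obeying (12) we then have

$$\tfrac12\sigma g\,\|x'-x\|\le\Phi(x)=o(g),$$

so $\|x'-x\|\le1$ once $\kappa$ is small in terms of $\sigma$.

Choose $c$ with $\{\Phi\le c\}\subset T$, and start in the interior of $Z\cap\{\Phi<c\}$. Lemma 2 applies to every step, and Lemma 3 completes the proof.

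**8.** We note the limits of these results. Theorem 1 asserts existence only: it supplies neither a rule for the multipliers nor a bound on the number of steps. Theorem 2 does not cover negative multipliers or steps that end outside $\Omega$. It remains open whether, for $p\ge3$, a single $C^2$ functional can defeat all relaxation processes, including those that lower $\Phi$ arbitrarily slowly.
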